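# How Much Content Can a Fixed Reward Buy from Heterogeneous Users? A Tight Bound for Capped Quality and Linear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the total quality that a website can obtain from a fixed reward in the model of Xia, Qin, Yu and Liu (2014). Users have independent positive types. Each user chooses any quality up to her type, at a cost proportional to the fraction of her ability that she uses. The benchmark is the quality that a site observing all types could buy. We show that the best fraction of this benchmark that a mechanism can guarantee, up to an additive constant, is exactly
$$\alpha=\frac{T}{T+1}\approx0.782,\qquad\text{where } T\ln T=T+1 .$$
It is attained by an explicit anonymous rule that sees only the submitted qualities. The rule has a unique equilibrium, which is pure, under both full and partial information. Under partial information no mechanism guarantees more, even if it knows the type distribution, communicates with the users and randomizes. In comparison, proportional allocation guarantees at most $1/2$, and rank-order prizes chosen without knowledge of the distributions guarantee at most $1-1/e$. A second rule is asymptotically optimal among all mechanisms for every regular i.i.d. distribution, when the reward grows in proportion to the number of users.

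## 1 Introduction

Review sites, question-answer forums and video platforms depend on user-generated content (UGC), and many of them divide a fixed reward among their contributors. Contributors differ in ability, and the site sees only what they submit. An expert can produce a mediocre review with little effort, while a novice cannot produce an excellent one at all. A reward that attracts the novice may therefore allow the expert to shirk.

Xia et al. (2014) captured this situation by giving each user a private type, which both caps her quality and scales her cost. They studied whether top $K$ allocation and proportional allocation have a pure Nash equilibrium (PNE). They left open the efficiency of the equilibria and the comparison between mechanisms. Behind these questions is the one that a site has to answer: how much quality can its reward buy, and which rule buys it?

We answer this question for the continuous action space and the linear costs of their model. Our mechanisms are *share allocation rules*. The site announces an increasing function $\rho$. After seeing the qualities $x_1,\dots,x_N$, it pays user $i$ the amount $\rho(x_i/\theta)$, where $\theta$ is chosen so that the payments add up to the reward. A linear $\rho$ gives proportional allocation. The functions that we use are logarithmic at high qualities, which is just steep enough to keep strong users working.

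Let $Q$ be the expected total quality in equilibrium, and let $\mathrm{OPT}$ be what a site observing all types could buy. Assume at least two users, with independent types $q_i\in(0,1]$. Our main results are as follows.

1. For the *full-information setting*, every share rule with $\rho'(z)$ nonincreasing and $z\rho'(z)$ nondecreasing has a unique equilibrium. It is pure, and the time averages of no-regret learning converge to it. We construct such a rule $\mathcal M^*$ with
$$Q\ge\alpha\,(\mathrm{OPT}-\max_i q_i).$$
Up to additive constants, proportional allocation guarantees at most $\mathrm{OPT}/2$. Rank-order prizes that depend only on the reward and the number of users guarantee at most $(1-1/e)\,\mathrm{OPT}$.

2. For the *partial-information setting*, existence and uniqueness continue to hold. For every reward and all distributions, identical or not, the same rule $\mathcal M^*$ gives
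$$Q\ge\alpha\,(\mathrm{OPT}-7\,\mathbb E\max_i q_i).$$
Conversely, for every $N$ there is an i.i.d. instance, with $\mathrm{OPT}$ proportional to $N$, on which every equilibrium of every mechanism has $Q\le\alpha\,\mathrm{OPT}$. Finally, a simpler share rule $\mathcal M_{\log}$ asymptotically matches the best mechanism for each regular i.i.d. distribution, as $N$ grows with a fixed reward per user.

Thus knowledge of the distribution, communication and randomization do not improve the worst-case fraction. The optimal guarantee is also compatible with a unique pure equilibrium.

## 2 Related work

Ghosh and McAfee (2011) and Ghosh and Hummel (2014) analyze UGC mechanisms for homogeneous users, and the latter find that rank-order rewards elicit higher quality than proportional ones. For heterogeneous users, the closest works after Xia et al. (2014) are those of Chen et al. (2019; 2022). They compute optimal reward schemes for a given population or type distribution by linear and convex programming, and they show that proportional allocation can be arbitrarily bad. The second paper also proves a tight ratio of $1/2$ for linear schemes. Our rules use no knowledge of the population, and we determine the exact worst-case loss against a site that observes the types.

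In budget-feasible procurement (Singer 2010), sellers report their costs and the buyer knows what each can supply. Anari, Goel and Nikzad (2014) obtain the optimal large-market ratio $1-1/e$. We borrow two ideas from them: rescaling one curve until the budget is spent, and choosing the curve to make a per-user inequality tight. Rubinstein and Zhao (2023) go beyond the worst case in that model. Anagnostides et al. (2026) study payment rules without reports. For binary actions and arbitrary costs, they show that $1/2$ is the optimal large-market guarantee of deterministic rules over pure equilibria. In our model the supply limit is itself private and is tied to the cost. This changes the optimal constant, and it lets a deterministic rule without reports attain it.

Share rules have the form of the parametric division rules of Young (1987). We prove that the games they induce are socially concave in the sense of Even-Dar, Mansour and Nadav (2009). Our uniqueness and learning arguments then follow that paper and Rosen (1965). For existence we use a perturbed game, as do Feldman, Lai and Zhang (2009) and Xia et al. (2014). Our existence theorem covers proportional allocation with continuous actions and partial information, the case that Xia et al. left open. That case is a lottery contest, for which closely related results are known (Ewerhart 2014; Ewerhart and Quartieri 2020). Our upper bound is an information-rent argument in the tradition of Myerson (1981).

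## 3 Model

There are $N\ge2$ users. User $i$ has a type $q_i\in(0,1]$ and contributes a quality $x_i\in[0,q_i]$ at cost $c\,x_i/q_i$. The site has a reward $R>0$. We measure money in units of $c$, so $c=1$ and $R$ is the number of users whose full effort the reward would cover. A user who receives $r_i$ has utility $r_i-x_i/q_i$, and she maximizes its expectation.

The types are drawn independently from distributions $F_1,\dots,F_N$. Each user knows her own type and all the distributions. In the *full-information setting* every $F_i$ is a point mass, and we number the users so that $q_1\ge\dots\ge q_N$. In the *partial-information setting* the $F_i$ are arbitrary. This includes the setting of Xia et al., in which they are identical and have a continuous density.

An *equilibrium* is a profile of possibly mixed strategies in which almost every type plays a best response. We identify strategies that agree almost surely. We write $\mathbf x=(x_1,\dots,x_N)$, and $\mathbf x_{-i}$ for the vector of the other users' qualities.

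A *mechanism* is any game at whose end each user has made one contribution and received a payment. It may involve messages, several rounds and randomization. The site observes neither types nor costs, and a type restricts a user's moves only through $x_i\le q_i$. Every user can secure utility at least $0$ by staying out, and the expected total payment is at most $R$.

The objective is $Q=\mathbb E\sum_i x_i$, and the benchmark is
$$\mathrm{OPT}=\sup\Big\{\sum_i\mathbb E[q_iw_i(q_i)]\;:\;0\le w_i\le1,\ \sum_i\mathbb E[w_i(q_i)]\le R\Big\}.\tag{1}$$
This is what the site could buy if it observed the types and paid each user exactly her cost $w_i$. No equilibrium of any mechanism exceeds it, because $w_i=\mathbb E[x_i\mid q_i]/q_i$ is feasible in (1). Under full information and for an integer $R\le N$, we have $\mathrm{OPT}=q_1+\dots+q_R$.

A family of mechanisms *guarantees the fraction $a$* if there is a constant $C\ge0$ such that every instance has an equilibrium with $Q\ge a\,\mathrm{OPT}-C$. Asking for only one good equilibrium strengthens our negative results. It makes no difference to our positive results, where the equilibrium is unique.

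Throughout, $T\approx3.591$ is the root of $T\ln T=T+1$ in $(1,\infty)$, and
$$\alpha=\frac T{T+1}=\frac1{\ln T}.$$

## 4 Full-information Setting

In this section we introduce share rules and study their equilibria. We then construct $\mathcal M^*$ and compare it with proportional and rank-order allocation.

### 4.1 $\mathcal M_\rho$: Share Allocation

A *schedule* is a continuously differentiable function $\rho:[0,\infty)\to[0,\infty)$ such that

- $\rho(0)=0$;
- $\rho'$ is positive and nonincreasing;
- $\eta(z):=z\rho'(z)$ is nondecreasing.

Thus $\rho(z)$ is concave in $z$ and convex in $\ln z$. In particular, it is unbounded. For $\mathbf x\ne\mathbf 0$, the mechanism $\mathcal M_\rho$ finds the unique $\theta=\theta(\mathbf x)>0$ with
$$\sum_j\rho(x_j/\theta)=R,\tag{2}$$
and it pays $r_i(\mathbf x)=\rho(x_i/\theta)$. We set $\theta(\mathbf 0)=0$ and $r_i(\mathbf 0)=0$.

For $\mathbf x\neq\mathbf 0$, write
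$$z_i=\frac{x_i}\theta,\qquad \eta_i=\eta(z_i),\qquad H=\sum_j\eta_j,\qquad s_i=\frac{\eta_i}H .$$
The numbers $s_i$ add up to $1$. They measure the users' influence on $\theta$.

**Lemma 1.** *For every schedule the following hold.*

*(a) The function $\theta$ is nondecreasing. At every $\mathbf x\ne\mathbf 0$, both $\theta$ and $r_i$ are continuous, and the marginal reward is*
$$\mu_i:=\frac{\partial r_i}{\partial x_i}=\frac{\rho'(z_i)(1-s_i)}{\theta}.\tag{3}$$

*(b) The reward $r_i$ is concave in $x_i$, and strictly concave if $\mathbf x_{-i}\ne\mathbf 0$.*

*(c) For fixed $x_i$, the reward $r_i$ is continuous and convex in $\mathbf x_{-i}$.*

The proof is in the appendix. We prove the next theorem once for both information settings.

**Theorem 2.** *For every schedule $\rho$ and all distributions $F_1,\dots,F_N$, the mechanism $\mathcal M_\rho$ has exactly one equilibrium. It is pure, and each user's quality is nondecreasing in her type. If the $F_i$ are identical, it is symmetric.*

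**Proof.** We show in turn that equilibria are pure, that there is at most one, and that one exists.

*Purity.* Every equilibrium satisfies
$$\Pr[\mathbf x=\mathbf 0]=0\qquad\text{and}\qquad\Pr[\mathbf x_{-i}\ne\mathbf 0]>0\ \text{ for all } i.\tag{4}$$
If the first claim failed, user 1 would play $0$ with positive probability while $p=\Pr[\mathbf x_{-1}=\mathbf 0]>0$. A small quality $y>0$ would give her at least $pR-y/q_1>0$, a contradiction. If the second claim failed, every positive quality would earn user $i$ the whole reward, and she would have no best response.

By (4) and Lemma 1(b), each user's expected utility is strictly concave in her quality. Her best response is therefore unique.

*Uniqueness.* Define
$$\Psi(\mathbf x,\mathbf y)=\sum_i\Big(r_i(y_i,\mathbf x_{-i})-\frac{y_i-x_i}{q_i}\Big)-R .$$
By Lemma 1(c), $\Psi$ is continuous and convex in $\mathbf x$. For $\mathbf x\ne\mathbf 0$ the rewards add up to $R$, so $\Psi(\mathbf x,\mathbf y)$ is the sum of the users' gains from deviating unilaterally to $y_i$.

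Let $\mathbf x,\mathbf x'$ be two equilibria, viewed as functions of the types, and let $\bar{\mathbf x}$ be their midpoint. By (4) and convexity,
$$0=\mathbb E\,\Psi(\bar{\mathbf x},\bar{\mathbf x})\le\tfrac12\mathbb E\,\Psi(\mathbf x,\bar{\mathbf x})+\tfrac12\mathbb E\,\Psi(\mathbf x',\bar{\mathbf x}).$$
Each of the $2N$ expected gains on the right is nonpositive, so all of them vanish. Hence $\bar x_i$ is a best response to $\mathbf x_{-i}$. This gives $\bar x_i=x_i$, and so $\mathbf x=\mathbf x'$ almost surely. For identical $F_i$, uniqueness implies symmetry.

*Existence.* Perturb the game by adding a dummy user who always contributes $\epsilon>0$. The rewards are then uniformly continuous on $[0,1]^N$ and strictly concave in a user's own quality.

Let $B_i\subset L^1(F_i)$ consist of the nondecreasing functions $\beta$ with $0\le\beta(q)\le q$. This set is convex, and it is compact by Helly's selection theorem. Given the others' strategies, let $g(y)$ be user $i$'s expected reward for quality $y$. The maximizer $\hat y(q)$ of $g(y)-y/q$ on $[0,1]$ is unique and nondecreasing in $q$. Her best response $\min\{q,\hat y(q)\}$ therefore lies in $B_i$.

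If the others' strategies converge in $L^1$, then $g$ converges uniformly. The best response then converges pointwise, and hence in $L^1$. By Schauder's fixed-point theorem, the perturbed game has a PNE in $\prod_iB_i$.

By Helly's theorem, choose $\epsilon_n\to0$ so that these equilibria $\mathbf x^n$ converge, at every type, to a nondecreasing profile $\mathbf x$. Let $r_i^n$ be user $i$'s reward in the $n$th equilibrium. Define the events $A_i=\{x_i=0\}$ and $A=\bigcap_iA_i$. Lemma 1(a), applied with $N+1$ users, gives two facts.

- Outside $A$, we have $r_i^n\to r_i(\mathbf x)$.
- The reward for a deviation to any quality $y$ converges to $r_i(y,\mathbf x_{-i})$. For $y=0$ both are zero.

Consider the deviation to $\delta q_i$ on $A_i$, where $0<\delta<1$. It costs $\delta$, and on $A$ its reward tends to $R$. Therefore
$$\liminf_n\mathbb E[r_i^n\mathbf 1_{A_i}]\ge R\Pr[A]-\delta .$$
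Since $r_i^n\to0$ on $A_i\setminus A$ and $\delta$ is arbitrary, $\liminf_n\mathbb E[r_i^n\mathbf 1_A]\ge R\Pr[A]$. Summing over $i$ gives $R\Pr[A]\ge NR\Pr[A]$, so $\Pr[A]=0$.

By the two facts and bounded convergence, the best-response inequalities now pass to the limit for almost every type. Thus $\mathbf x$ is a PNE. ∎

**Corollary 3.** *Under full information, suppose that $\mathcal M_\rho$ is played repeatedly and that each user has sublinear regret against her best fixed quality. Then the time average of the played profiles converges to the PNE.*

**Proof.** At every profile, including $\mathbf 0$, the function $\Psi$ is at most the sum of the gains from deviating. By convexity and continuity, every limit point $\bar{\mathbf x}$ of the time averages satisfies $\Psi(\bar{\mathbf x},\mathbf y)\le0$ for all feasible $\mathbf y$. For small $\delta>0$ we have $\Psi(\mathbf 0,\delta\mathbf q)=(N-1)R-N\delta>0$. Hence $\bar{\mathbf x}\ne\mathbf 0$, and $\bar{\mathbf x}$ is the PNE. ∎

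We will use the following first-order condition, also proved in the appendix.

**Lemma 4.** *Suppose that $\eta\le1$. In either information setting, the equilibrium of $\mathcal M_\rho$ almost surely satisfies $\mathbb E[\mu_i\mid q_i]\le1/q_i$, with equality if $x_i>0$.*

### 4.2 $\mathcal M^*$: Share Allocation with the Optimal Schedule

We first explain the choice of schedule. Suppose that $\theta=1$ and that a user of type $t>1$ ignores her influence on $\theta$. She then chooses the quality $z=\xi(t)$ at which $\rho'(z)=1/t$. By (1), $\mathrm{OPT}\le R+\sum_i(q_i-1)^+$. So we obtain the fraction $\alpha$ if each user satisfies
$$\xi(t)/\alpha\ge\rho(\xi(t))+t-1 .$$
Equality leads to the differential equation $\xi'(t)=\alpha t/(t-\alpha)$ with $\xi(1)=0$. Our value of $\alpha$ is the one for which the solution just touches the cap $\xi(t)\le t$.

Formally, define
$$\xi(t)=\begin{cases}\alpha(t-1)+\alpha^2\ln\dfrac{t-\alpha}{1-\alpha},&1\le t\le T,\\[2mm] t,&t\ge T.\end{cases}$$
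Let $\sigma=\xi^{-1}:[0,\infty)\to[1,\infty)$ and
$$\rho^*(z)=\int_0^z\frac{du}{\sigma(u)} .$$
We denote $\mathcal M_{\rho^*}$ by $\mathcal M^*$.

**Lemma 5.** *The function $\rho^*$ is a well-defined schedule with $\eta\le1$. For all $z\ge0$,*
$$\frac z\alpha-\rho^*(z)\ge\sigma(z)-1\ge0,\tag{5}$$
$$\rho^*(z)\le\eta(z)\sigma(z)\le\eta(z)(1+z).\tag{6}$$
*For $z\ge T$ we have $\eta(z)=1$ and $\rho^*(z)=2+\ln(z/T)$.*

**Proof.** We have $(T-\alpha)/(1-\alpha)=T^2$ and $\alpha\ln T=1$. The first branch of $\xi$ therefore takes the value $\alpha(T-1)+2\alpha=T$ at $T$. Its derivative $\alpha t/(t-\alpha)$ is decreasing and equals $1$ at $T$. So $\xi$ is continuously differentiable with $\xi'\ge1$. Since $\xi(1)=0$ and $\xi(T)=T$, it follows that $t-1\le\xi(t)\le t$.

Thus $\sigma$ exists and is increasing, so $\rho^*$ is concave. Moreover $\eta(\xi(t))=\xi(t)/t\le1$, and this ratio is nondecreasing because $t\xi'(t)\ge t\ge\xi(t)$. Hence $\rho^*$ is a schedule.

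For (5), the function $\xi(t)/\alpha-\rho^*(\xi(t))-(t-1)$ vanishes at $t=1$, and its derivative is
$$\xi'(t)\Big(\frac1\alpha-\frac1t\Big)-1 .$$
This equals $0$ on $[1,T]$, and it equals $1/T-1/t\ge0$ for $t\ge T$.

For (6), use $\rho^*(z)\le z=\eta(z)\sigma(z)$ and $\sigma(z)\le1+z$. Finally, equality in (5) at $z=T$ gives $\rho^*(T)=2$, and $\sigma(z)=z$ for $z\ge T$. ∎

The schedule is easy to evaluate. For $z\le T$, the value $p=\rho^*(z)$ is the root of $z=\alpha p+\alpha(1-\alpha)(e^{p/\alpha}-1)$.

**Theorem 6.** *Under full information, the equilibrium of $\mathcal M^*$ satisfies $Q\ge\alpha(\mathrm{OPT}-q_1)$. If an integer $m$ with $2\le m\le N$ satisfies $R\ge m\,(4+\ln(q_1/q_m))$, then also*
$$Q\ge\alpha\Big(1-\frac1m\Big)\mathrm{OPT}.$$

**Proof.** By (3) and Lemma 4,
$$\theta\sigma(z_i)\ge q_i(1-s_i).\tag{7}$$
Let $(w_i)$ be feasible in (1). By (5) and (7),
$$\frac{x_i}\alpha-\theta r_i\ \ge\ w_i\big(\theta\sigma(z_i)-\theta\big)\ \ge\ w_iq_i(1-s_i)-w_i\theta .$$
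Sum over $i$, using $\sum_ir_i=R\ge\sum_iw_i$. This gives
$$Q\ge\alpha\sum_iw_iq_i(1-s_i).\tag{8}$$
The first claim follows because $\sum_is_i=1$.

For the second claim it suffices to show that $H\ge m$, since then $s_i\le1/m$ in (8). Suppose that $H<m$. Then some user $j$ with $x_j>0$ has $\rho^*(z_j)/\eta_j>R/m\ge4$. By (6), $\sigma(z_j)>4>T$. Hence $z_j>T$, $\eta_j=1$ and
$$2+\ln(z_j/T)>4+\ln(q_1/q_m).$$
Since $z_j\le q_1/\theta$, we get $q_m/\theta>e^2T$.

Every user $i\ne j$ has $\eta_i\le\eta_j$, and so $s_i\le1/2$. If also $i\le m$, then (7) gives $\sigma(z_i)>T$, and so $\eta_i=1$. Thus $H\ge m$, a contradiction. ∎

The second bound allows the abilities of the leading users to differ by a factor exponential in $R/m$.

### 4.3 Proportional Allocation

Proportional allocation, called $\mathcal M_4$ by Xia et al., is the share rule with $\rho(z)=z$. Its equilibrium is unique by Theorem 2.

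**Theorem 7.** *Even under full information, proportional allocation guarantees no fraction larger than $1/2$.*

**Proof.** For $m\ge2$, take $R=m^2$, with $m$ users of type $1$ and $m^2$ users of type $1/m$. Let the former contribute $1$ and the latter $0$.

A user of type $1$ has marginal reward $m-1$, which is at least her marginal cost. A user of type $1/m$ has marginal reward $m$, which equals her marginal cost. By concavity this profile is the equilibrium. It has $Q=m$, whereas $\mathrm{OPT}=2m-1$. Let $m\to\infty$. ∎

### 4.4 Rank-order Allocation

A *rank-order rule* fixes prizes $p_1\ge\dots\ge p_N\ge0$ with $\sum_jp_j\le R$, and it pays $p_j$ for the $j$th highest quality. Ties are broken arbitrarily, and the prizes of non-participants may be withheld. Top $K$ allocation is a special case.

**Theorem 8.** *Rank-order rules whose prizes depend only on $N$ and $R$ guarantee no fraction larger than $1-1/e$. This holds even under full information and with mixed equilibria allowed.*

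**Proof.** Suppose that such rules guarantee $a>0$ with constant $C$. Take $R=N$, an integer $1\le m\le N$, and $0<\epsilon<1/3$. Let $1\ge q_1>\dots>q_m\ge1-\epsilon$, and give all other users type $\epsilon$.

User $j\le m$ secures utility at least $p_j-1$ by contributing $q_j$, and at least $p_m-3\epsilon$ by contributing $2\epsilon$. Together, these $m$ users receive at most $\sum_{j\le m}p_j$. In any equilibrium their expected total cost is therefore at most $\sum_{j\le m}\min\{1,p_j-p_m+3\epsilon\}$.

A user's quality is at most her cost, and the other users contribute at most $N\epsilon$ in total. Also $\mathrm{OPT}\ge m(1-\epsilon)$. Letting $\epsilon\to0$, we obtain
$$\sum_{j\le m}\min\{1,p_j-p_m\}\ge am-C\qquad\text{for all }1\le m\le N.\tag{9}$$
In the appendix we show that (9) and $\sum_jp_j\le N$ can hold for all $N$ only if $a\le1-1/e$. ∎

## 5 Partial-information Setting

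In this section we show that $\mathcal M^*$ keeps its guarantee when types are private, and that no mechanism has a better one. We then turn to regular distributions.

### 5.1 $\mathcal M^*$: Share Allocation with the Optimal Schedule

The proof of Theorem 6 meets two obstacles here. A user does not know $\theta$ when she acts, and $\theta$ is correlated with her type. We handle the first with an inequality that is linear in the marginal reward, so that $\theta$ need not be concentrated. For the second we use
$$\theta_{-i}=\theta(0,\mathbf x_{-i}),$$
which is independent of $q_i$.

**Lemma 9.** *Under $\mathcal M^*$, every feasible profile $\mathbf x\ne\mathbf 0$ and every user $i$ satisfy*
$$\frac{x_i}\alpha-\theta r_i\ \ge\ 2q_i-q_i^2\mu_i-\theta_{-i}-7q_is_i .$$

**Proof.** We first bound $d_i=1-\theta_{-i}/\theta\in[0,1]$. We claim that
$$d_i(H-\eta_i)\le r_i .$$
This is trivial if $\mathbf x_{-i}=\mathbf 0$. Otherwise, let $\ell=\ln(\theta/\theta_{-i})\ge d_i$. Since $\rho^*$ is convex in $\ln z$,
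$$R=\sum_{j\ne i}\rho^*(z_je^\ell)\ge\sum_{j\ne i}\big(\rho^*(z_j)+\ell\eta_j\big)=R-r_i+\ell(H-\eta_i),$$
which proves the claim.

By the claim and (6), $d_iH\le r_i+\eta_i\le\eta_i(2+z_i)$. That is, $d_i\le s_i(2+z_i)$.

Let $m_i=\min\{\theta,2q_i\}$. Then $m_i(1-d_i)\le\theta_{-i}$ and $m_id_i\le s_i(4q_i+x_i)$. Adding these gives
$$m_i\le\theta_{-i}+5q_is_i.\tag{10}$$

Next, (3) reads $\mu_i=(1-s_i)/(\theta\sigma(z_i))$. By the inequality of arithmetic and geometric means,
$$\theta\sigma(z_i)+q_i^2\mu_i\ge2q_i\sqrt{1-s_i}\ge2q_i(1-s_i).$$
Put $L_i=2q_i(1-s_i)-q_i^2\mu_i$. Then $L_i\le\theta\sigma(z_i)$ and $L_i\le2q_i$. By (5),
$$\frac{x_i}\alpha-\theta r_i\ \ge\ \max\{0,\,L_i-\theta\}\ \ge\ L_i-m_i .$$
Combining this with (10) proves the lemma. ∎

**Theorem 10.** *For all $N\ge2$, all $R>0$ and all independent type distributions on $(0,1]$, the equilibrium of $\mathcal M^*$ satisfies*
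$$Q\ \ge\ \alpha\big(\mathrm{OPT}-7\,\mathbb E\max_iq_i\big)\ \ge\ \alpha(\mathrm{OPT}-7).$$

**Proof.** By (4), $\mathbf x\ne\mathbf 0$ almost surely. Since $\rho^*(z)\le z$, we have $\theta\le N/R$, so $\mathbb E\theta$ is finite.

Let $w_i=w_i(q_i)$ be feasible in (1). The left side of Lemma 9 is nonnegative by (5), and $0\le w_i\le1$. Therefore
$$\frac{x_i}\alpha-\theta r_i\ \ge\ w_i(2q_i-q_i^2\mu_i)-w_i\theta_{-i}-7q_is_i .$$
By Lemma 4, the first term on the right has expectation at least $\mathbb E[w_iq_i]$. By independence,
$$\mathbb E[w_i\theta_{-i}]=\mathbb E[w_i]\,\mathbb E[\theta_{-i}]\le\mathbb E[w_i]\,\mathbb E[\theta].$$
Take expectations and sum over $i$, using $\sum_ir_i=R$ and $\sum_is_i=1$. We get
$$\frac Q\alpha-R\,\mathbb E\theta\ \ge\ \sum_i\mathbb E[w_iq_i]-R\,\mathbb E\theta-7\,\mathbb E\max_iq_i .$$
Cancel $R\,\mathbb E\theta$ and take the supremum over $(w_i)$. ∎

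### 5.2 Arbitrary Mechanisms

We now bound every mechanism of Section 3, including those tailored to the distribution. A weak user may be unable to imitate a strong one, so we cannot assume that quality is monotone in type. We use only that a strong user can imitate a weak one.

**Lemma 11.** *Let the types be i.i.d. with $G(t)=\Pr[q_i\ge t]$. For $\lambda\ge0$, let $h(t)=G(t)(1-\lambda/t)^+$. Every equilibrium of every mechanism satisfies*
$$Q\le\lambda R+N\int_0^1\sup_{t\ge v}h(t)\,dv .$$

**Proof.** Fix a user. Let $X(q)$, $U(q)$ and $P(q)=U(q)+X(q)/q$ be her expected quality, utility and payment at type $q$. Let $D$ be a set of types, of probability one, that play best responses. On $D$ we have $U\ge0$, and imitation gives
$$U(t')\ge U(t)+X(t)\Big(\frac1t-\frac1{t'}\Big)\qquad\text{for }t\le t'.\tag{11}$$

For $v\in(0,1]$, let $\tau_v=\inf\{t\in D:X(t)>v\}$, with $\inf\emptyset=\infty$. This is nondecreasing in $v$, and the cap $X(t)\le t$ gives $\tau_v\ge v$. We claim that every $q\in D$ satisfies
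$$X(q)\le\int_0^1\mathbf 1[\tau_v\le q]\,dv,\qquad U(q)\ge\int_0^1\Big(\frac1{\tau_v}-\frac1q\Big)^+dv.\tag{12}$$
The first inequality holds because $v<X(q)$ implies $\tau_v\le q$.

For the second, fix $n$, and let $1,\dots,m$ be the indices $k\le n$ with $\tau_{k/n}<q$. For each of them choose $t_k\in D$ with $t_k<q$ and $X(t_k)>k/n$, arbitrarily close to $\tau_{k/n}$. Replacing $t_k$ by $\min_{j\ge k}t_j$ preserves these properties and makes the sequence nondecreasing. Put $t_{m+1}=q$. Applying (11) along the sequence gives
$$U(q)\ge\sum_{k=1}^m\frac kn\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big)=\frac1n\sum_{k=1}^m\Big(\frac1{t_k}-\frac1q\Big).$$
Let $t_k\to\tau_{k/n}$. The right side becomes a lower Riemann sum of a monotone function, and $n\to\infty$ proves (12).

Now $X(q)-\lambda P(q)=X(q)(1-\lambda/q)-\lambda U(q)$. This is nonpositive for $q<\lambda$, and for $q\ge\lambda$ we can substitute (12). In both cases,
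$$X(q)-\lambda P(q)\le\int_0^1\mathbf 1[\tau_v\le q]\Big(1-\frac\lambda{\tau_v}\Big)^+dv .$$
The expectation of the right side is $\int_0^1h(\tau_v)\,dv$, where $h(\infty)=0$. Use $\tau_v\ge v$, sum over the users, and bound the expected total payment by $R$. ∎

**Theorem 12.** *There is a distribution $F$ with the following property. For every $N$, with $R=N$ and types i.i.d. from $F$, we have $\mathrm{OPT}=2N/T$, and every equilibrium of every mechanism satisfies*
$$Q\le\alpha\,\mathrm{OPT}.$$
*For every $\epsilon>0$, the bound $Q\le(\alpha+\epsilon)\mathrm{OPT}$ holds for some $F$ with a continuous density.*

**Proof.** Let $\lambda=1/(T+1)$, and define $F$ by
$$G(t)=\begin{cases}1,&0<t\le1/T,\\[1mm] \dfrac{\lambda t}{t-\lambda},&1/T\le t\le1.\end{cases}$$
The two branches agree at $1/T$, and $F$ has an atom of mass $1/T$ at $1$.

We have $h=\lambda$ on $[1/T,1]$ and $h\le1-\lambda T=\lambda$ on $(0,1/T]$. By Lemma 11, $Q\le2\lambda N$.

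Since $R=N$, the choice $w_i=1$ is feasible in (1), so $\mathrm{OPT}=N\int_0^1G$. Using $(1-\lambda)/(1/T-\lambda)=T^2$ and $\ln T=(T+1)/T$, we find
$$\int_0^1G=\frac1T+\lambda\Big(1-\frac1T\Big)+2\lambda^2\ln T=\frac1T+\frac{T-1}{T(T+1)}+\frac2{T(T+1)}=\frac2T .$$
Therefore $Q/\mathrm{OPT}\le\lambda T=\alpha$.

For the last claim, multiply each type by an independent factor whose density is continuous on $\mathbb R$ and supported in $[1-\delta,1]$. The new distribution has a continuous density. Its function $G$ is no larger, so $Q\le2\lambda N$ still holds, while $\mathrm{OPT}\ge(1-\delta)2N/T$. Take $\delta$ small. ∎

Theorems 10 and 12 give our main result.

**Corollary 13.** *Over instances with independent types, the largest fraction that any family of mechanisms guarantees is $\alpha$, even if the mechanisms may depend on the distributions. The rule $\mathcal M^*$ guarantees this fraction without using them.*

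### 5.3 $\mathcal M_{\log}$: Share Allocation with a Logarithmic Schedule

The rule $\mathcal M^*$ is designed for the worst distribution. We now give one share rule that is asymptotically optimal for every distribution in a standard class. Let $\mathcal M_{\log}$ use the schedule
$$\rho_{\log}(z)=\begin{cases}z,&z\le1,\\1+\ln z,&z\ge1,\end{cases}$$
for which $\eta(z)=\min\{z,1\}$.

Following Myerson (1981), call $F$ *regular* if it has a density $f$ that is continuous and positive on $(0,1)$, and $\varphi(t)=t-G(t)/f(t)$ is nondecreasing. The uniform distribution is an example.

For $b>0$, define $\tau\in(0,1)$ and $V>0$ by
$$\int_\tau^1\Big(1+\ln\frac q\tau\Big)dF(q)=b,\qquad V=\int_\tau^1q\,dF(q).\tag{13}$$
The first integral decreases continuously and strictly from $\infty$ to $0$ as $\tau$ grows, so $\tau$ exists and is unique.

**Theorem 14.** *Fix a regular $F$ and $b>0$. Let the types be i.i.d. from $F$, and let $R=bN$. Every equilibrium of every mechanism has $Q\le NV$. The equilibrium of $\mathcal M_{\log}$ has $Q/N\to V$ as $N\to\infty$.*

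**Proof.** We begin with the upper bound. Let
$$\psi(t)=\frac1t+\frac{G(t)}{t^2f(t)}=\frac{2t-\varphi(t)}{t^2}.$$
The function $u\mapsto(2u-a)/u^2$ is nonincreasing on positive $u\ge a$. Since $\varphi$ is nondecreasing and $\varphi(t)\le t$, for $t<t'$ we get
$$\psi(t')\le\frac{2t'-\varphi(t)}{t'^2}\le\psi(t).$$

Choose $\lambda=1/\psi(\tau)\le\tau$. The derivative of $G(t)(1-\lambda/t)$ is $f(t)(\lambda\psi(t)-1)$. So the function $h$ of Lemma 11 is nondecreasing up to $\tau$ and nonincreasing afterwards. Hence
$$\int_0^1\sup_{t\ge v}h(t)\,dv=\Big(\tau G(\tau)+\int_\tau^1G(t)\,dt\Big)-\lambda\Big(G(\tau)+\int_\tau^1\frac{G(t)}t\,dt\Big).$$
By integration by parts in (13), this equals $V-\lambda b$. Lemma 11 now gives $Q\le NV$.

We turn to $\mathcal M_{\log}$. Let $\beta_N$ be its symmetric nondecreasing equilibrium strategy, and draw the types from one infinite i.i.d. sequence. By Helly's theorem, every subsequence of $(\beta_N)$ has a further subsequence that converges pointwise to some $\beta$. It suffices to show that $\beta(q)=q\,\mathbf 1[q>\tau]$ almost everywhere.

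For each fixed $u>0$, Chebyshev's inequality and bounded convergence give
$$\frac1N\sum_j\rho_{\log}(x_j/u)\ \longrightarrow\ \Phi(u):=\mathbb E\,\rho_{\log}(\beta(q_1)/u)$$
in probability. By (2) and monotonicity, $\theta$ converges in probability to a constant $\theta_\infty$. This constant is $0$ if $\beta=0$ almost everywhere, and otherwise it is the unique positive root of $\Phi(u)=b$. By symmetry, $\mathbb Es_1=1/N$. Passing to a further subsequence, we may assume that $\theta\to\theta_\infty$ and $s_1\to0$ almost surely.

For this schedule, $\mu_1=(1-s_1)/\max\{\theta,x_1\}$. Lemma 4 and the conditional Fatou lemma give
$$\max\{\theta_\infty,\beta(q)\}\ge q$$
almost everywhere. Hence $\theta_\infty>0$, and $\beta(q)=q$ for almost every $q>\theta_\infty$.

Lemma 4 also gives $\mathbb E[x_1\mu_1\mid q_1]=x_1/q_1$. Since $x_1\mu_1\le1$, bounded convergence yields
$$\frac{\beta(q)}{\max\{\theta_\infty,\beta(q)\}}=\frac{\beta(q)}q .$$
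This forces $\beta(q)=0$ for almost every $q<\theta_\infty$. The equation $\Phi(\theta_\infty)=b$ is now the first equation of (13), so $\theta_\infty=\tau$. ∎

## 6 Conclusions and Future work

We determined how much quality a fixed reward can guarantee when users have independent private caps, continuous actions and linear costs. Up to an additive constant, the answer is the fraction $\alpha\approx0.782$ of what an informed site could buy. A nonlinear version of proportional allocation attains it with a unique pure equilibrium. A second version is asymptotically optimal for each regular i.i.d. distribution at a fixed reward per user.

Several questions remain. First, our upper bound uses the users' uncertainty about each other, and we have not determined the best guarantee under full information alone. Second, we have not optimized the additive constant in Theorem 10, which matters in small communities. Third, the value of $\alpha$ depends on linear costs and on total quality as the objective. It would be interesting to know whether share rules remain optimal for other costs and objectives.

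## References

Anagnostides, I.; Bhawalkar, K.; Liaw, C.; Mehta, A.; Paes Leme, R.; Teng, Y.; Velegkas, G.; and Zheng, W. 2026. Compensation design. arXiv:2607.14438.

Anari, N.; Goel, G.; and Nikzad, A. 2014. Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets. In *FOCS*.

Chen, M.; Tang, P.; Wang, Z.; Xiao, S.; and Yang, X. 2019. Optimal mechanisms with budget for user generated contents. arXiv preprint.

Chen, M.; Tang, P.; Wang, Z.; Xiao, S.; and Yang, X. 2022. Optimal anonymous independent reward scheme design. In *IJCAI*.

Even-Dar, E.; Mansour, Y.; and Nadav, U. 2009. On the convergence of regret minimization dynamics in concave games. In *STOC*.

Ewerhart, C. 2014. Unique equilibrium in rent-seeking contests with a continuum of types. *Economics Letters* 125.

Ewerhart, C., and Quartieri, F. 2020. Unique equilibrium in contests with incomplete information. *Economic Theory* 70.

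Feldman, M.; Lai, K.; and Zhang, L. 2009. The proportional-share allocation market for computational resources. *IEEE Transactions on Parallel and Distributed Systems* 20.

Ghosh, A., and Hummel, P. 2014. A game-theoretic analysis of rank-order mechanisms for user-generated content. *Journal of Economic Theory* 154.

Ghosh, A., and McAfee, P. 2011. Incentivizing high-quality user-generated content. In *WWW*.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research* 6.

Rosen, J. B. 1965. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33.

Rubinstein, A., and Zhao, J. 2023. Beyond worst-case budget-feasible mechanism design. In *ITCS*.

Singer, Y. 2010. Budget feasible mechanisms. In *FOCS*.

Xia, Y.; Qin, T.; Yu, N.; and Liu, T.-Y. 2014. Incentivizing high-quality content from heterogeneous users: On the existence of Nash equilibrium. In *AAAI*. arXiv:1404.5155.

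Young, H. P. 1987. On dividing an amount according to individual claims or liabilities. *Mathematics of Operations Research* 12.

## Appendix: Omitted Proofs

### A.1 Proof of Lemma 1

(a) For $\mathbf x\ne\mathbf 0$ we have $H>0$. Extend $\rho$ linearly to negative arguments and apply the implicit function theorem to (2). It shows that $\theta$ is continuously differentiable, with $\partial\theta/\partial x_i=\rho'(z_i)/H>0$. Hence
$$\frac{\partial r_i}{\partial x_i}=\frac{\rho'(z_i)}\theta\Big(1-z_i\frac{\partial\theta}{\partial x_i}\Big)=\frac{\rho'(z_i)(1-s_i)}\theta .$$

(b) If $\mathbf x_{-i}=\mathbf 0$, then $r_i=R\,\mathbf 1[x_i>0]$, which is concave on $[0,\infty)$.

Otherwise, let $x_i$ increase. Then $\theta$ strictly increases, so each $z_j$ with $j\ne i$ is nonincreasing. By (2), $z_i$ is nondecreasing. Consequently both $\rho'(z_i)$ and
$$1-s_i=\frac{\sum_{j\ne i}\eta_j}{\eta_i+\sum_{j\ne i}\eta_j}$$
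are positive and nonincreasing. By (3), $\mu_i$ strictly decreases.

(c) If $x_i=0$, then $r_i=0$. Suppose that $x_i>0$. Continuity follows from (a).

For $u>0$, the inequality $\theta(\mathbf x)\ge u$ is equivalent to
$$\sum_ju\,\rho(x_j/u)-Ru\ge0 .$$
The left side is jointly concave in $(\mathbf x,u)$, because the perspective of a concave function is concave. Hence $\theta$ is concave on the nonzero profiles.

The function $u\mapsto\rho(x_i/u)$ has derivative $-\eta(x_i/u)/u$, which is negative and nondecreasing. So $r_i$ is a decreasing convex function of the concave function $\theta$, and it is convex in $\mathbf x_{-i}$. ∎

### A.2 Proof of Lemma 4

Fix a type $q_i$ that plays a best response and for which $\mathbf x\ne\mathbf 0$ almost surely. By (4), almost every type qualifies.

At any positive quality $x_i$, equation (3) gives
$$0\le\mu_i=\frac{\eta_i(1-s_i)}{x_i}\le\frac1{x_i}.$$
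We may therefore differentiate under the expectation, and her marginal utility is $\mathbb E[\mu_i\mid q_i]-1/q_i$. There are three cases.

- If $0<x_i<q_i$, optimality makes the marginal utility zero.
- If $x_i=q_i$, optimality makes it nonnegative, while $\mu_i\le1/q_i$ makes it nonpositive.
- If $x_i=0$, then $\mathbf x_{-i}\ne\mathbf 0$ almost surely, and optimality gives $\mathbb E[r_i(y,\mathbf x_{-i})/y]\le1/q_i$ for all small $y>0$. By concavity, these quotients increase to $\mu_i$ as $y\downarrow0$. Monotone convergence gives the inequality. ∎

### A.3 Omitted proof of Theorem 8

For $y\ge0$, let $S_N(y)=\#\{j:p_j>y\}/N$. This function is nonincreasing, $\int_0^\infty S_N\le1$, and
$$N\int_y^{y+1}S_N=\sum_j\min\{1,(p_j-y)^+\}.$$
Apply (9) with $m=NS_N(y)$ when this is positive, so that $p_m>y$. Apply it also with $m=N$. We obtain
$$\int_y^{y+1}S_N\ge aS_N(y)-\frac CN,\qquad\int_0^1S_N\ge a-\frac CN .$$

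By Helly's theorem, a subsequence of $(S_N)$ converges pointwise to some $S$. Let $I(y)=\int_y^\infty S$. Fatou's lemma and bounded convergence give
$$I(0)\le1,\qquad aS(y)\le I(y)-I(y+1),\qquad a\le I(0)-I(1).\tag{14}$$

Let $\kappa$ be the least nonnegative constant such that $S\le\kappa I$ everywhere. By (14), $0<\kappa\le1/a$. Since $I'=-S\ge-\kappa I$ almost everywhere, we have $I(y+1)\ge e^{-\kappa}I(y)$.

The second inequality in (14) now gives $aS\le(1-e^{-\kappa})I$, so $a\kappa\le1-e^{-\kappa}$ by the minimality of $\kappa$. The first and third give $a\le1-e^{-\kappa}$. Therefore
$$a\le\frac{1-e^{-\kappa}}{\max\{1,\kappa\}}\le1-\frac1e .\qquad∎$$
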